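# Differential transcendence of the transient stability limits of a damped synchronous machine

Claude

*Autonomous unpublished manuscript*

**Abstract** For an undamped machine connected to an infinite bus, the equal-area criterion gives the critical clearing time by an elementary formula. This paper proves that damping rules out any such formula. For a fault that interrupts the power transfer completely, the critical clearing time, as a function of the loading, satisfies no algebraic differential equation. This holds for every normalized damping $0<a\le2$ and for all but countably many $a>2$, with any rotor angle limit in $(\pi/2,\pi]$ imposed for all time. We prove the same for Tricomi's critical damping curve. Both results come from a general theorem on analytic unfoldings of a planar saddle-node: if the center manifold is not analytic, then a parameter curve defined by a nondegenerate analytic matching condition on the weak separatrix is differentially transcendental.

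**Keywords** Transient stability constraint (TSC) · Critical clearing time (CCT) · Equal-area criterion · Tricomi's problem · Differential transcendence

## 1 Introduction

A generator that feeds an infinite bus, and is cut off from it by a fault until the clearing time $t^1$, is described in normalized time by

$$\ddot\delta+a\dot\delta=\begin{cases}p,&0<t<t^1,\\ p-\sin\delta,&t>t^1,\end{cases}\qquad \delta(0)=\bar\delta=\arcsin(\kappa p),\quad\dot\delta(0)=0.\tag{1.1}$$

Here $\delta$ is the rotor angle, $a\ge0$ is the damping, $p\in(0,1)$ is the loading, and $\kappa\in(0,1]$ is the ratio of the reactances before and after the fault. The post-fault system has a saddle at $\delta_u=\pi-\arcsin p$. The *transient stability constraint* is

$$\delta(t)\le\delta_{\max}\quad\text{for all }t\ge0,\qquad\text{where }\pi/2<\delta_{\max}\le\pi.\tag{1.2}$$

For $\delta_{\max}=\pi$ it says that the machine does not slip a pole. The *critical clearing time* $t_c(p)$ is the infimum of the clearing times for which (1.2) fails. Inverting $t_c$ gives the available transfer capability (ATC) for a prescribed clearing time.

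When $a=0$, the equal-area criterion [8] gives, with $\delta_m=\min(\delta_{\max},\delta_u)$,

$$t_c(p)=\Big(\frac2p\Big[\arccos\big(\cos\delta_m+p(\delta_m-\bar\delta)\big)-\bar\delta\Big]\Big)^{1/2}.\tag{1.3}$$

When $a>0$, the limit is found numerically. Tong, Wu and Zhou [18], following [3], treat it as a semi-infinite program and tabulate the ATC of (1.1). They name optimization with the critical clearing time as a further problem. An exact counterpart of (1.3) would replace their infinitely many constraints by one explicit inequality. Analytical approximations of the CCT and extensions of the equal-area criterion have been proposed, see [14, 21].

A second limit goes back to Tricomi [19]. For each $p\in(0,1)$ there is a critical damping $a_T(p)$. Above it every post-fault motion tends to an equilibrium, and below it the machine can run out of step forever. The same curve gives the retrapping current of a Josephson junction [9, 11]. It has been bounded, computed, and analyzed at its endpoint [17, 19, 20], but no formula for it has been found. We know of no earlier proof that either limit is even non-elementary.

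A function is *differentially algebraic* if it satisfies a nontrivial polynomial relation with its variable and its derivatives. Otherwise it is *differentially transcendental*. The first class contains the elementary, elliptic and Lambert functions, and the Bessel, hypergeometric and Painlevé functions with fixed parameters. It is closed under arithmetic, composition, inversion and indefinite integration [12, 16]. We prove three results.

* The function $t_c$ is differentially transcendental for $0<a\le2$, and for all but countably many $a>2$ (Theorem 5.1). The first range contains every machine that is underdamped at no load.
* Tricomi's function $a_T$ is differentially transcendental (Theorem 5.2).
* So is every parameter curve that ends at a generically unfolded saddle-node with non-analytic center manifold, and is defined by a nondegenerate analytic matching condition on the weak separatrix (Theorem 4.1).

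The model for such statements is Hölder's theorem on the Gamma function [6]. Galois theories give results of this kind for the parameter dependence of linear equations [2] and for first integrals of nonlinear ones [1]. Our difficulty is that $a_T$ is a single connection curve of a nonlinear equation, with no known functional equation and no spare variable.

Several ideas below are borrowed. The normal forms of Sect. 3 are a version of the Martinet–Ramis invariants [10], as unfolded by Glutsyuk [5] and by Rousseau and Teyssier [15]. We derive what we need directly. The derivations of Sect. 4 are modeled on Écalle's alien derivatives [4], and the rescaling of an exponential is Ramis's exponential torus [13]. The new step is to compute these derivations for the unfolding and to show that they are incompatible with a differential equation, whatever the unknown nonlinear invariant may be.

The paper is arranged as follows. Section 2 reformulates the swing equation near its steady-state limit. Section 3 describes the monodromy of the reformulated equation. Section 4 proves the general theorem, and Sect. 5 applies it to the two stability limits. Comments are collected in Sect. 6.

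We write $v=\dot\delta$. Standard facts on holomorphic invariant curves, linearization and holonomy are taken from [7].

## 2 Reformulation near the steady-state limit

At $p=1$ the stable equilibrium and the saddle merge. This section puts the post-fault equation in a convenient form there.

### 2.1 Reformulated equation

Put $u=\delta-\pi/2$ and $p=\cos e$. The post-fault system is

$$\dot u=v,\qquad\dot v=\cos e-\cos u-av.\tag{2.1}$$

**Proposition 2.1** *Near $u=v=e=0$ and any $a>0$, there are real-analytic coordinates $(x,y)$ and parameters $(\varepsilon^2,a)$ in which the orbits of (2.1) satisfy*

$$(x^2-\varepsilon^2)\frac{dy}{dx}=-(1+\mu x)y+(x^2-\varepsilon^2)G(x,y).\tag{2.2}$$

*Here $\mu$ and $G$ are holomorphic in all variables and parameters. For $\varepsilon>0$ the saddle is $(\varepsilon,0)$, and $x$ increases with $u$ along $v=0$. Moreover, $\varepsilon$ is an algebraic function of $(p,a)$.*

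*Proof* For small $x$ and $p=\cos x$, the equilibrium $(x,0)$ has a strong stable manifold $u=\chi(x,v)$. The function $\chi$ is holomorphic in $(x,v,a)$, and $\chi(x,0)=x$. Use $(x,v)$ as coordinates.

For $p=\cos e$ the lines $x=\pm e$ are invariant, so $\dot x=(x^2-e^2)V$ with $V$ holomorphic. The small eigenvalue at $(e,0)$ is $e/a+O(e^2)$. Hence $V=1/(2a)$ at the origin. Weierstrass division gives

$$\dot v/V=F_0(v)+xF_1(v)+(x^2-e^2)F_2(x,v),\qquad F_0(0)=F_1(0)=0,$$

with $F_0'(0)=-2a^2$ at $e=0$.

Let $y=v+O(v^2)$ linearize the one-dimensional field $(F_0+xF_1)\partial_v$, with $x$ as a parameter. Then $(x^2-e^2)\,dy/dx$ equals $-(\alpha+\mu x)y$ plus a multiple of $x^2-e^2$, where $\alpha$ is close to $2a^2$. Rescaling $x$ by $\alpha$ and putting $\varepsilon=e/\alpha$ gives (2.2).

The eigenvalue ratios at the two equilibria are $\mp1/(2\varepsilon)-\mu/2$. They are algebraic in $(p,a)$, and they differ by $1/\varepsilon$. □

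### 2.2 Divergence of the center manifold

In Sects. 3 and 4, (2.2) is an arbitrary equation of that form, holomorphic in parameters $(\varepsilon^2,b)$ near $(0,b^*)$. We make one assumption on it.

**Assumption 2.1** For $(\varepsilon,b)=(0,b^*)$, equation (2.2) has no solution $y(x)$ that is holomorphic at $x=0$ with $y(0)=0$.

**Proposition 2.2** *The swing equation satisfies Assumption 2.1 whenever $0<a\le2$.*

*Proof* Such a solution would be an invariant curve transversal to the strong stable manifold. It would give a convergent series $v=O(u^2)$ with $v\,dv/du+av=1-\cos u$. Put $u=-a^2r$ and $v=a^3\sum_{n\ge2}w_nr^n$. Then $w_2=w_3=1/2$, and for $n\ge4$

$$w_n=\frac{n+1}2\sum_{i+j=n+1}w_iw_j+d_n,\qquad|d_n|\le\frac{a^{2n-4}}{n!}\le\frac23.$$

If $w_2,\dots,w_{n-1}\ge1/2$, the two terms containing $w_2$ give

$$w_n\ge\Big(\frac{n+1}2-\frac43\Big)w_{n-1}\ge w_{n-1}.$$

By induction this holds for all $n\ge4$, so the series diverges. □

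## 3 Monodromy of the reformulated equation

This section describes the continuation of solutions around $x=\pm\varepsilon$ in two ways. One description extends to $\operatorname{Re}\varepsilon\ge0$ and the other to $\operatorname{Re}\varepsilon\le0$.

### 3.1 Two classes of functions

Put

$$\omega=i\pi/\varepsilon,\qquad q=e^{-\omega},\qquad q_1=e^{-i\pi\mu}q,\qquad q_2=e^{i\pi\mu}q.$$

For large $R$ and small $\theta>0$ let

$$\Sigma^\pm=\{|\omega|>R,\ -\theta<\pm\arg\omega<\pi+\theta\},\qquad\Sigma=\{|\omega|>R,\ |\arg\omega|<\theta\}.$$

Real $\varepsilon>0$ corresponds to the middle ray of $\Sigma^+$.

Let $w$ stand for $b$, possibly with one more variable, near a base point. Let $\mathcal F^\pm$ be the class of functions on $\Sigma$ of the form $F(\omega,w,e^{-\omega})$, where

$$F(\omega,w,q)=\sum_{n\ge0}F_n(\omega,w)q^n$$

is holomorphic for $\omega\in\Sigma^\pm$ and small $q$, and converges uniformly as $\omega\to\infty$. We call $F$ the *$\pm$ expansion* of the function. Let $\mathcal O^\pm$ be the subclass with $F$ independent of $q$.

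All functions are germs, so domains may be shrunk. Functions holomorphic in $(\varepsilon,w)$ at $\varepsilon=0$ are called *convergent*. They lie in $\mathcal O^+\cap\mathcal O^-$.

**Lemma 3.1** *A function in $\mathcal F^\pm$ has only one $\pm$ expansion.*

*Proof* Suppose $F(\omega,w,e^{-\omega})=0$, and let $F_n$ be the first nonzero coefficient. It is bounded on the half-plane $\pm\operatorname{Im}\omega\ge2R$. On the boundary line it is $O(e^{-\operatorname{Re}\omega})$ as $\operatorname{Re}\omega\to+\infty$. The integral of $\log|F_n|/(1+|\omega|^2)$ over that line is therefore $-\infty$. For a bounded holomorphic function this forces $F_n=0$. □

Each class is closed under sums, products and derivatives, and under composition when the limits match the base points. Each is also closed under division by a function with nonzero limit, and under solving an equation whose limit has a simple root. The rings $\mathcal O^\pm$ are integral domains. On expansions, $d/d\omega$ acts as $\partial_\omega-q\partial_q$.

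### 3.2 Transport of solutions

Substitute $x=\varepsilon\coth\varepsilon s$, which means $x=1/s$ when $\varepsilon=0$. Then (2.2) becomes

$$\frac{dy}{ds}=(1+\mu x)y-(x^2-\varepsilon^2)G(x,y),\qquad x^2-\varepsilon^2=\Big(\frac{\varepsilon}{\sinh\varepsilon s}\Big)^2.\tag{3.1}$$

This equation is even in $\varepsilon$ and has period $\omega$ in $s$. The poles of $x$ form the set $\omega\mathbb Z$.

Fix a small closed disc $\mathbb D$ about $y=0$, then a large $s_0>0$, and take $|\varepsilon|\ll1/s_0$. Call a polygonal path *descending* if its direction stays within $\pi/3$ of the negative real direction and its distance from the poles is at least $s_0/2$. On such a path $x=O(1/s_0)$. Hence transport by (3.1) maps $\mathbb D$ into itself, and over a length $\ell$ it contracts distances by a factor at most $e^{-\ell/4}$.

Two descending paths with the same ends give the same transport if they pass on the same side of each pole. Indeed, they are graphs over $\operatorname{Re}s$, and linear interpolation is a homotopy through descending paths.

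Let $A_\uparrow$ and $A_\downarrow$ be the transports from $s_0$ to $-s_0$ through $is_0$ and through $-is_0$. Both are convergent. For $\omega\in\Sigma$ let $L$ be the transport along the segment from $\omega-s_0$ to $s_0$. By periodicity,

$$h_1=L\circ A_\downarrow,\qquad h_2=L\circ A_\uparrow$$

are the transports from $s_0+\omega$ to $s_0$ below and above the pole $\omega$.

For $\omega\in\Sigma^+$ choose $\beta$ with $|\beta|<\pi/3$ and $|\beta+\arg\varepsilon|<\pi/3$. Consider the *right ray* $s_0+e^{i\beta}[0,\infty)$ and its negative, the *left ray*. On both rays $|\sinh\varepsilon s|\ge c|\varepsilon s|$ with an absolute $c>0$, so $x^2-\varepsilon^2=O(|s|^{-2})$.

Transports along the right ray from far away to $s_0$ map $\mathbb D$ onto nested sets that shrink to a point $f$. For real $\varepsilon\ge0$, the solution through $f$ is the only one that tends to $0$ as $x\downarrow\varepsilon$. We call it the *weak separatrix*.

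Along the left ray, let $y(s)$ be the solution with $y(-s_0)=y$. Define $\Lambda$ by $\Lambda(0)=0$ and

$$\Lambda'(y)=\exp\Big(-\int_{\text{left ray}}(x^2-\varepsilon^2)\,G_y(x,y(s))\,ds\Big).\tag{3.2}$$

Since $\Lambda'=1+O(1/s_0)$, the map $\Lambda$ is injective on $\mathbb D$.

The point $f$ is independent of $\beta$ by homotopy, and $\Lambda$ is independent of $\beta$ by Cauchy's theorem. So both are holomorphic in the parameters. By uniform contraction and dominated convergence, they tend uniformly to their values at $\varepsilon=0$. Thus $f,\Lambda\in\mathcal O^+$.

Replacing $\varepsilon$ by $-\varepsilon$ defines $\tilde f,\tilde\Lambda\in\mathcal O^-$, with the same limits. We take the limit of $f$ at $b=b^*$ as the base point for $y$.

### 3.3 Two normal forms

**Proposition 3.1** *Suppose that Assumption 2.1 holds. There are coordinates $z(y)\in\mathcal O^+$ and $\tilde z(y)\in\mathcal O^-$, vanishing at $f$ and $\tilde f$ respectively, whose derivatives have nonzero limits. There are also germs $\varphi\in\mathcal O^+$ and $\tilde\varphi\in\mathcal O^-$, tangent to the identity at $0$, such that on $\Sigma$*

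$$z\circ h_1=q_1\varphi(z),\qquad z\circ h_2=q_2(z+1),\tag{3.3}$$

$$\tilde z\circ h_1=q_1(\tilde z+1),\qquad\tilde z\circ h_2=q_2\tilde\varphi(\tilde z).\tag{3.4}$$

*Proof* (i) We show that $S=\Lambda(A_\uparrow f)-\Lambda(A_\downarrow f)$ has a nonzero limit at $b^*$. Otherwise $A_\uparrow f=A_\downarrow f$ at $(0,b^*)$.

For large $|s|$, continue the weak separatrix along descending paths to the sectors $-\pi/6<\pm\arg s<7\pi/6$. The two continuations agree for $|\arg s|<\pi/6$. They also agree for $|\arg(-s)|<\pi/6$, where both are transported from the same value at $-s_0$. The solution is thus single-valued and bounded near $s=\infty$. So it is holomorphic at $x=0$, contrary to Assumption 2.1.

(ii) Let $\omega\in\Sigma$. The right ray then passes below the poles and the left ray passes above them.

Take $s$ far out on the right ray. One can go from $s+\omega$ to $s_0$ along the translated ray, followed by the path of $h_1$. One can also go along the segment to $s$, followed by the ray. The transports agree, and letting $s\to\infty$ gives $h_1(f)=f$.

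Now take $s$ far out on the left ray, and put $E(s)=\exp\int_{-s_0}^s(1+\mu x)\,ds$. By (3.2), the transport from $-s_0$ to $s$ has derivative $E(s)(\Lambda'+o(1))$. One can go from $\omega-s_0$ to $s$ by $A_\uparrow\circ L$, followed by the ray. One can also go along the translated ray to $s+\omega$, followed by the segment to $s$.

On that segment $x\to-\varepsilon$, so the derivative of its transport tends to $e^{-\omega(1-\mu\varepsilon)}=q_2$. Comparing the two routes gives $(\Lambda\circ A_\uparrow\circ L)'=q_2\Lambda'$.

(iii) Put $z=(\Lambda\circ A_\uparrow-\Lambda(A_\uparrow f))/S$. By (ii), and since $L(A_\downarrow f)=f$,

$$z\circ L=q_2\,\big(\Lambda-\Lambda(A_\downarrow f)\big)/S.$$

Composing with $A_\uparrow$ and $A_\downarrow$ gives (3.3), where

$$\varphi(z(y))=e^{2\pi i\mu}\big(\Lambda(A_\downarrow y)-\Lambda(A_\downarrow f)\big)/S.$$

This defines $\varphi\in\mathcal O^+$ with $\varphi(0)=0$.

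For $-\varepsilon$ the words "above" and "below" are exchanged, and $x\to+\varepsilon$ on the left ray. The same argument gives (3.4). Finally, the two affine forms show that $h_j$ has multiplier $q_j$ at its fixed point. Hence $\varphi'(0)=\tilde\varphi'(0)=1$. □

## 4 Differential transcendence of connection curves

We compare the two normal forms to obtain a sequence of derivations, and then use them to prove the general theorem. Assumption 2.1 is in force.

### 4.1 Computation of the derivations

Write $\varphi=\sum\varphi_jz^j$. Let $K=\sum K_jz^j$, with $K_1=1$, be the Koenigs function of $q_1\varphi$. It satisfies $K(q_1\varphi(z))=q_1K(z)$, that is,

$$(1-q_1^{j-1})K_j=\varphi_j+\sum_{1<i<j}q_1^{i-1}K_i\,[z^j]\varphi^i\qquad(j\ge2),\tag{4.1}$$

where $[z^j]$ denotes a Taylor coefficient. The limit $K=\lim q_1^{-n}(q_1\varphi)^{\circ n}$ is uniform for small $z$ and $q$. So $K\in\mathcal F^+$, and $K=\varphi$ at $q=0$.

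The affine maps in (3.3) and (3.4) have fixed points $z_*=q_2/(1-q_2)$ and $\tilde z_*=q_1/(1-q_1)$. The function $\tilde z-\tilde z_*$ linearizes $h_1$, so it is a multiple of $K(z)$. Also $\tilde z$ vanishes at the fixed point of $h_2$. Therefore

$$\tilde z=\tilde z_*\Big(1-\frac{K(z)}{K(z_*)}\Big).\tag{4.2}$$

It follows that $\tilde z\in\mathcal F^+$, with constant term $-e^{-2\pi i\mu}\varphi(z)$. By symmetry $z\in\mathcal F^-$. By (3.4), the $-$ expansion of $z\circ h_1$ vanishes at $q=0$, so $\varphi\in\mathcal F^-$ as well.

Let $D$ be the operator $q\partial_q$ on **$-$ expansions**. It kills $\mathcal O^-$, obeys the chain rule, and commutes with $d/d\omega$ and with the other derivatives. Define

$$\mathcal R=\{F\in\mathcal O^+\cap\mathcal F^-:\ DF\in\mathcal F^+\}.$$

For $F\in\mathcal R$ write the **$+$ expansion** of $DF$ as

$$DF=\sum_nq^n\,\Delta_nF.$$

The class $\mathcal R$ has the closure properties listed in Sect. 3.1. By Lemma 3.1, each $\Delta_n:\mathcal R\to\mathcal O^+$ is a derivation that obeys the chain rule and kills convergent functions. Moreover, $q^n\Delta_n$ commutes with $d/d\omega$. We extend $\Delta_n$ to $\mathcal R[[q]]$ coefficient by coefficient, and these properties persist.

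Put

$$H=e^{-2\pi i\mu}\varphi-1,\qquad Z=\frac{K-K(z_*)}{K'},\qquad\frac{\varphi}{\varphi'}=\sum_{k\ge1}\gamma_kz^k.$$

**Proposition 4.1** *The functions $z$ and $\varphi$ belong to $\mathcal R$. There is $\xi=\sum_{n\ge1}q^n\xi_n(z)\in\mathcal F^+$ with the following properties.*

(a) *$\Delta_nz=-\xi_n(z)$ and $\Delta_nH=H'\xi_n-\xi_n\circ H$.*

(b) *Each $\xi_n$ is a polynomial in $z$ of degree at most $n+1$. Its coefficient of $z^{n+1}$ is $-e^{i\pi\mu n}\gamma_{n+1}$.*

(c) *$K(z_*)=-(1-q_1)\,\xi(0)$.*

(d) *The degrees of the $\xi_n$ are bounded if and only if $Z$ is a polynomial in $z$.*

*Proof* Define $\xi$ by $Dz=-\xi(z)$, and put $\eta=Z-z$. By (3.4), $\tilde z\circ h_j$ is $q$ times an element of $\mathcal O^-$. Applying $D$ gives $Dh_j=(\tilde z/\tilde z')\circ h_j$. By (4.2), $z'\tilde z/\tilde z'=Z(z)$. Hence

$$D(z\circ h_j)=(Z-\xi)(z\circ h_j).$$

Applying $D$ to (3.3) now yields

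$$(\eta-\xi)\big(q_2(z+1)\big)=-q_2\,\xi(z),\tag{4.3}$$

$$(\eta-\xi)\big(q_1\varphi(z)\big)=q_1\,(D\varphi-\varphi'\xi)(z).\tag{4.4}$$

Since $\eta(0)=-K(z_*)$, equation (4.4) at $z=0$ is (c).

Expand $\eta=\sum\eta_k(z-z_*)^k$ and $\xi=\sum c_k(z-z_*)^k$. Since $q_2(z+1)-z_*=q_2(z-z_*)$, equation (4.3) gives

$$c_0=-\frac{z_*}{1-q_2},\qquad c_k=-\frac{q_2^{k-1}}{1-q_2^{k-1}}\,\eta_k\quad(k\ge2).\tag{4.5}$$

The remaining coefficient is determined by

$$c_1z_*=c_0-\xi(0)+\sum_{k\ge2}c_k(-z_*)^k.$$

By (c) and (4.5), the right side lies in $\mathcal F^+$ and is $O(q^2)$. So $c_1\in\mathcal F^+$ and $c_1=O(q)$.

Cauchy's estimates give $|\eta_k|\le C^k$. The series for $\xi$ therefore converges on $|z|\le3$ for small $q$, lies in $\mathcal F^+$, and satisfies (4.3) there. At $q=0$ we have $\eta_k=\gamma_k$ for $k\ge2$, so (4.5) gives (b). It also gives (d).

Finally, $q_1\varphi=q_2(H+1)$. By (4.3), the left side of (4.4) is $-q_2\,\xi\circ H$. Thus $DH=H'\xi-\xi\circ H$. This proves that $z,\varphi\in\mathcal R$, and it proves (a). □

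### 4.2 The general theorem

**Theorem 4.1** *Suppose that (2.2) satisfies Assumption 2.1. Fix a small $x_0>0$. For real $\varepsilon\ge0$ let $f_0(\varepsilon,b)$ be the value of the weak separatrix at $x_0$. Let $g(\varepsilon,b)$ be holomorphic near $(0,b^*)$, and suppose that $b^*$ is a simple zero of $f_0(0,\cdot)-g(0,\cdot)$. For small $\varepsilon>0$ let $b=B(\varepsilon)$ be the root near $b^*$ of*

$$f_0(\varepsilon,b)=g(\varepsilon,b).$$

*Then $B$ satisfies no nontrivial algebraic differential equation, even one whose coefficients are convergent Laurent series in $\varepsilon$.*

*Proof* The transport from $x=x_0$ to $s=s_0$ is convergent, so we may assume that the matching condition is $f=g$. Put

$$\zeta=z(g)\in\mathcal R,\qquad U=\varphi(\zeta)\in\mathcal R,\qquad\tilde\zeta=\tilde z(g)\in\mathcal O^-.$$

Then $B$ is a simple root of $\zeta$, so $B\in\mathcal R$. By (4.2) and the Koenigs equation,

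$$\frac{K(q_1U)}{K(z_*)}=q_1-(1-q_1)\tilde\zeta.\tag{4.6}$$

By (4.1), the coefficients of the $+$ expansion of $\tilde\zeta$ are polynomials in $U$, the $\varphi_j$ and $e^{\pm i\pi\mu}$. Hence they lie in $\mathcal R$.

Suppose that $P(B,dB/d\omega,\dots)=0$, where $P\ne0$ has convergent coefficients and the least possible total degree. Then the linearization $\mathcal L$ of $P$ at $B$ is a nonzero linear differential operator. By Lemma 3.1, solutions $q^nF$ of $\mathcal L$ with $0\ne F\in\mathcal O^+$ and distinct $n$ are linearly independent. So there is $N$ such that no solution of this form has $n>N$. We derive a contradiction in four steps.

**(i) $\Delta_n\tilde\zeta=0$ for $n>N$.**

For $\sigma\in\mathbb C$ let $b=B_\sigma$ be the root of

$$\tilde\zeta=\frac{\sigma q_1}{1-\sigma q_1}.\tag{4.7}$$

By (4.2), $B_1=B$. The $-$ expansion of $B_\sigma$ comes from that of $B_1$ by the substitution $q\mapsto\sigma q$. This substitution commutes with $d/d\omega$ and fixes the coefficients of $P$. Hence every $B_\sigma$ solves $P=0$.

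We can also solve (4.7) in $\mathcal F^+$. The recursion for the coefficients shows that the $+$ expansion of $B_\sigma$ lies in $\mathcal R[[q]]$, and that

$$B_\sigma=B+(\sigma-1)\,c\,q+O(q^2),\tag{4.8}$$

where $c\ne0$ is independent of $\sigma$.

Apply $q^n\Delta_n$ to $P=0$. We find that $q^n\Delta_nB_\sigma$ solves the linearization of $P$ at $B_\sigma$. If it were nonzero, its lowest term would be a solution $q^mF$ of $\mathcal L$ with $m\ge n$. Hence $\Delta_nB_\sigma=0$ for $n>N$.

Applying $\Delta_n$ to (4.7) now shows that $\Delta_n\tilde\zeta$ vanishes at $b=B_\sigma$, for every $\sigma$. Expand $\Delta_n\tilde\zeta$ in powers of $b-B$ and $q$. By (4.8), its lowest homogeneous part vanishes at $((\sigma-1)c,1)$ for every $\sigma$. So $\Delta_n\tilde\zeta=0$.

**(ii) For $n>N$ we have $\xi_n\circ H=H'\xi_n$ and $\xi_n(\zeta)=0$.**

By (i), $\Delta_n$ kills the left side of (4.6). Its constant term is $e^{-2\pi i\mu}U$, so $\Delta_nU=0$. The quotient rule then gives

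$$(\Delta_nK)(q_1U)\,K(z_*)=K(q_1U)\,(\Delta_nK)(z_*).\tag{4.9}$$

Suppose that $k\ge2$ is the least index with $\Delta_n\varphi_k\ne0$. By (4.1),

$$\Delta_nK=(\Delta_n\varphi_k+O(q))z^k+O(z^{k+1}).$$

The coefficient of $q^{k+1}$ in (4.9) gives

$$(\Delta_n\varphi_k)\,U\,\big(e^{-i\pi\mu(k-1)}U^{k-1}-e^{i\pi\mu(k-1)}\big)=0.$$

This is impossible, because $U$ is not identically zero and its limit vanishes at $b^*$. Thus $\Delta_n\varphi=0$. Since $U=\varphi(\zeta)$, we also get $\Delta_n\zeta=0$. Proposition 4.1(a) gives both claims.

**(iii) $Z$ is a polynomial in $z$.**

Suppose not. By Proposition 4.1(d), the degrees of the $\xi_n$ are unbounded. Let $\Bbbk$ be the fraction field of the functions of $(\omega,b)$ in $\mathcal O^+$. Call $F\in\Bbbk(z)$ *invariant* if $F\circ H=F$. Fix $n_0>N$ with $\xi_{n_0}\ne0$. By (ii), the quotients $\xi_n/\xi_{n_0}$ with $n>N$ are invariant.

By Lüroth's theorem the invariant functions form a field $\Bbbk(Q)$, and we may assume $Q(\infty)=\infty$. Our quotients have poles of unbounded order at $\infty$ and of bounded order elsewhere. So $Q$ has no finite pole. Normalize it to be a monic polynomial with $Q(0)=0$, and let $d$ be its degree. The invariant polynomials are then $\Bbbk[Q]$.

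With this degree and normalization, $Q$ is the unique solution of the linear system $Q\circ H=Q$, whose coefficients lie in $\mathcal R$. The coefficients of $Q$ are therefore quotients of elements of $\mathcal R$, and every $\Delta_n$ can be applied to them.

Applying $\Delta_n$ to $Q\circ H=Q$ and using Proposition 4.1(a) shows that

$$\Delta_nQ-Q'\xi_n\quad\text{is invariant, for every }n\ge1.$$

If $\gamma_{n+1}\ne0$, this polynomial has degree $d+n$ by Proposition 4.1(b), so $d$ divides $n$. Hence $\varphi/\varphi'$ is $z$ times a series in $z^d$. The same is then true of $\varphi$.

In the identity $Q(e^{-2\pi i\mu}\varphi-1)=Q(z)$, keep only the powers of $z$ divisible by $d$. This gives

$$Q(-1)+e^{-2\pi i\mu d}\varphi^d=z^d.$$

So $\varphi=z$. Then $K=z$ and $Z=z-z_*$, contrary to our supposition.

**(iv) The contradiction.**

Set $b=B$, so that $\zeta=0$. In the $+$ expansions, fix $\omega$ and regard $q$ as an independent variable.

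By (ii), $\xi(0)$ is a polynomial in $q$. By Proposition 4.1(c), so is $k(q)=K(z_*)$. It is not constant, because $k(q)=q_2+O(q^2)$. By (4.1), each $K_j$ is rational in $q$, and by induction $K_j\to0$ as $q\to\infty$ for $j\ge2$. Consequently

$$-\frac{Z}{k(q)}=\frac1{K'}-\frac{K}{k(q)K'}$$

has Taylor coefficients that are rational in $q$. As $q\to\infty$ they tend to those of the constant $1$.

By (iii) this function is a polynomial in $z$ of bounded degree. It vanishes at $z_*=q_2/(1-q_2)$ for small $q$, and hence identically in $q$. But $z_*\to-1$ as $q\to\infty$, so its value at $z_*$ tends to $1$. This contradiction proves the theorem. □

**Remark 4.1** In the applications, $B$ is given as a function of $p$, and $\varepsilon$ is algebraic over $\mathbb C(p,B)$. If $B$ were differentially algebraic in $p$, then $p,\varepsilon,B$ and their derivatives would generate a field of finite transcendence degree. That field is closed under $d/d\varepsilon=(d\varepsilon/dp)^{-1}d/dp$. So Theorem 4.1 also excludes differential equations in the variable $p$.

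## 5 Two stability limits in power systems

### 5.1 Critical clearing time and available transfer capability

Near $(v,p)=(0,0)$, write the stable separatrix of the saddle as $\delta=\Xi_s(v,p)$.

**Lemma 5.1** *For $0<a\le2$, and for all but countably many $a>2$, the functions $\Xi_s,\partial_p\Xi_s,\partial_p^2\Xi_s,\dots$ are algebraically independent over $\mathbb C$.*

*Proof* Let $0<a\le2$ and suppose that a relation exists. We continue it analytically to the unstable separatrix near $p=1$.

An eigenvalue $\lambda$ at an equilibrium $\delta_e$ satisfies $p^2+(\lambda^2+a\lambda)^2=1$. This curve is irreducible, since $1-(\lambda^2+a\lambda)^2$ has a simple root. In the recursion for the invariant curve $v=\lambda(\delta-\delta_e)+\cdots$, the $n$th coefficient is multiplied by $(n+1)\lambda+a$. Suppose that $\lambda\ne0$ and that none of these numbers vanishes. Then the series converges and is holomorphic in the parameters, by the Briot–Bouquet theorem. It can be solved for $\delta$.

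Remove from the eigenvalue curve these exceptional points, its singular points, and the branch points of $p$. The removed set is closed and countable, so the rest is connected. The relation therefore continues to real $p$ near $1$ and $\lambda>0$, up to a shift of $\delta$ by a multiple of $2\pi$.

Along the unstable separatrix, $v$ increases while $\delta<\pi$, because the orbit stays under the increasing curve $av=p-\sin\delta$. So the relation continues to a fixed small $v_0>0$. The angle $B(p)$ at which this separatrix reaches $v=v_0$ is thus differentially algebraic.

Apply Theorem 4.1 with $a$ fixed, so that (2.2) is independent of $b$. Let $g(\varepsilon,b)$ be the value at $x_0$ of the orbit through $(\delta,v)=(b,v_0)$. The line $v=v_0$ is transversal to the flow there, so $\partial_bg\ne0$. Assumption 2.1 holds by Proposition 2.2. Theorem 4.1 and Remark 4.1 give a contradiction.

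For general $a$, fix finitely many monomials in $\Xi_s,\partial_p\Xi_s,\dots$. They are linearly dependent exactly when all maximal minors of their matrix of Taylor coefficients vanish. These minors are real-analytic in $a>0$, and one of them is nonzero at $a=1$. Each finite set of monomials therefore contributes only countably many exceptional $a$. □

Let $I=(0,\bar p)$ be the largest interval of this form on which $t_c>0$.

**Theorem 5.1** *There is a countable set $\mathcal E\subset(2,\infty)$ with the following property. Let $a>0$, $a\notin\mathcal E$, $0<\kappa\le1$ and $\pi/2<\delta_{\max}\le\pi$. Then the critical clearing time of (1.1)–(1.2) satisfies no nontrivial algebraic differential equation on any open subinterval of $I$. The same is true of its local inverses.*

*Proof* Let $\mathcal E$ be the exceptional set of Lemma 5.1. It suffices to treat $t_c$.

**(i) Reduction to small $p$.** Let $\Gamma$ be the last arc in $v>0$ of the post-fault orbit that arrives at $(\delta_m,0)$. From a state under $\Gamma$, the rotor turns back before $\delta_m$. Since the energy decreases, it never passes that turning angle again. From a state above $\Gamma$, it passes $\delta_m$ with positive speed and violates (1.2).

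The slope $dv/d\delta$ during the fault exceeds the post-fault slope by $\sin\delta/v>0$. So for $p\in I$ the fault-on orbit crosses $\Gamma$ once, transversally, at time $t_c$. Thus $t_c$ is analytic on $I$, except possibly at $p=\sin\delta_{\max}$. Beyond that value it agrees with the function for $\delta_{\max}=\pi$. By analytic continuation, it is enough to exclude a differential equation for small $p>0$.

At $p=0$ the arc $\Gamma$ lies in $v>0$ over all of $[0,\delta_m)$. Hence $I$ is not empty. During the fault,

$$v=\frac pa(1-e^{-at}),\qquad pt=v+a(\delta-\bar\delta).$$

So for small $p$ the crossing is near the end of $\Gamma$. There $\Gamma$ is a graph $\delta=\Xi(v,p)$, holomorphic at $(0,0)$, with

$$\partial_v\Xi=\frac{v}{p-\sin\Xi-av}.\tag{5.1}$$

If $\delta_{\max}=\pi$, then $\Xi=\Xi_s$. Otherwise $\Xi(0,p)=\delta_{\max}$.

**(ii) From the curve to the function $\Xi$.** Put

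$$\tau=\frac{v+a(\Xi(v,p)-\bar\delta)}{p},\qquad E=1-\frac{av}p.$$

In the coordinates $(p,E)$, both $p\tau$ and $\tau_E$ are holomorphic at the origin. On the critical curve, $t_c=\tau$ and $E=e^{-a\tau}$. Differentiation along that curve is therefore given by

$$\mathcal D=\partial_p-\frac{aE\,\tau_p}{1+aE\,\tau_E}\,\partial_E.$$

Suppose that $P(p,t_c,t_c',\dots)=0$ with $P\ne0$. After multiplication by a power of $p$, the function $P(p,\tau,\mathcal D\tau,\dots)$ is holomorphic at the origin, and it vanishes on the critical curve. On that curve $E$ is nonzero and smaller than every power of $p$, because $pt_c\to a\,\Xi(0,0)>0$. Looking at the lowest power of $E$ shows that

$$P(p,\tau,\mathcal D\tau,\dots)\equiv0.\tag{5.2}$$

Return to the coordinates $(p,v)$, and define the fields

$$\mathbb K_0=\mathbb C\big(p,v,\bar\delta,\sqrt{1-\kappa^2p^2},\Xi,e^{i\Xi}\big),\qquad\mathbb K_j=\mathbb K_{j-1}(\partial_p^j\Xi).$$

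By (5.1), $\partial_v$ preserves each $\mathbb K_j$. The operator $\partial_p$ maps $\mathbb K_j$ into $\mathbb K_{j+1}$. With $l=\log E$ we have

$$\mathcal D=\partial_p-\frac{l_p+a\tau_p}{l_v+a\tau_v}\,\partial_v,\qquad\mathcal D\tau=\frac{\tau_pl_v-\tau_vl_p}{l_v+a\tau_v}.$$

By induction, $\mathcal D^j\tau\in C\,\partial_p^j\Xi+\mathbb K_{j-1}$ for $j\ge1$, with a fixed nonzero $C\in\mathbb K_0$.

If the $\partial_p^j\Xi$ with $j\ge1$ were algebraically independent over $\mathbb K_0$, so would be the $\mathcal D^j\tau$. Then (5.2) would give a polynomial relation between $p$ and $\tau$. This is impossible because $\tau$ depends on $v$. Indeed, $1+a\,\partial_v\Xi(0,0)$ equals either $1$ or $1+a/\lambda_-$, where the stable eigenvalue satisfies $\lambda_-<-a$.

So some $\partial_p^j\Xi$ is algebraic over $\mathbb K_{j-1}$, and all later derivatives lie in $\mathbb K_j$. This field has finite transcendence degree. Hence there is a nonzero polynomial $P_1$ with constant coefficients such that

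$$P_1(\Xi,\partial_p\Xi,\dots,\partial_p^m\Xi)\equiv0.\tag{5.3}$$

For $\delta_{\max}=\pi$ this contradicts Lemma 5.1.

**(iii) The case $\delta_{\max}<\pi$.** Relation (5.3) survives analytic continuation and locally uniform limits. We show that $\Xi_s$ is a limit of continuations of $\Xi$.

Near $v=0$, the function $\Xi$ continues to every $p\ne p_0$, where $p_0=\sin\delta_{\max}$. Take $p=p_0+i\nu$ with $\nu$ real, small and nonzero. The point $(\delta_{\max},0)$ is at distance of order $|\nu|$ from the saddle and from both separatrices.

Straighten the separatrices and follow this point backward in real time, until it is at a fixed small distance from the saddle. The time needed tends to infinity as $\nu\to0$, and the distance to the stable separatrix decays exponentially. So the orbit meets a transversal $v=v_1$, with $|v_1|$ bounded away from $0$, at a point where $Y=\delta-\Xi_s(v_1,p)$ is $o(|\nu|)$.

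Continuation around the circle $|v|=|v_1|$ acts on this transversal by the holonomy

$$Y\mapsto e^{2\pi i\rho(p)}Y+O(Y^2),\qquad\rho=\lambda_+/\lambda_-,$$

where $\lambda_\pm$ are the eigenvalues at the saddle and the remainder is uniform in $\nu$. From $\rho+\rho^{-1}+2=-a^2/\sqrt{1-p^2}$ we see that $\rho'(p_0)$ is real and nonzero.

For a suitable sign of $\nu$, the multiplier therefore has modulus at most $1-c|\nu|$ with $c>0$. The holonomy is then a contraction on a disc of radius proportional to $|\nu|$. For small $\nu$ this disc contains our point, and the same holds for all nearby $(v_1,p)$. Repeated continuation thus converges locally uniformly to $\Xi_s$. So $\Xi_s$ satisfies (5.3), contrary to Lemma 5.1. □

**Example 5.1** Problem (5.1) of [18] has inertia $5$, damping coefficient $3$, synchronous speed $314$, and reactances $0.5$ and $0.9$. After normalization, $a\approx0.072$, $\kappa=5/9$ and $\delta_{\max}=2.5$. The finite study period used there has no effect when it contains the first-swing peak. In that range, the ATC curve sampled in Table 1 of [18] is differentially transcendental, although its undamped version is the inverse of (1.3).

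### 5.2 Tricomi's critical damping

For $0<p<1$, the number $a_T(p)$ is the unique damping for which a post-fault orbit in $v>0$ joins $(\delta_u,0)$ to $(\delta_u+2\pi,0)$, see [9, 19].

**Theorem 5.2** *The function $a_T$ satisfies no nontrivial algebraic differential equation on any open subinterval of $(0,1)$.*

*Proof* We first recall why the connection is nondegenerate. Along a family of orbits $v(\delta;a)>0$, the derivative $w=\partial_av$ satisfies

$$\frac{dw}{d\delta}=-1-\frac{p-\sin\delta}{v^2}\,w.$$

So $w<0$ persists as $\delta$ increases, and $w>0$ persists as $\delta$ decreases. The eigenvalues show that $w<0$ at the start of the unstable separatrix and $w>0$ at the end of the stable one. The gap between the two therefore has nonzero $a$-derivative, and $a_T$ is analytic on $(0,1)$.

At $p=1$ we still have $w>0$ on the strong stable separatrix. Passing to the limit gives $w\le0$ on the weak separatrix. So the gap has nonzero derivative there too.

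Next we locate the endpoint of the curve. For $p=1$, the weak separatrix $v(u;a)$ is positive on $0<u<2\pi$. The identity

$$\tfrac12v(u)^2=u-\sin u-a\int_0^uv$$

shows that $v(2\pi;a)>0$ for small $a$. On the curve $v=2\sin(u/2)$, the slope of the curve exceeds that of the field by $\cos(u/2)+a-\sin(u/2)$. For $a>\sqrt2$ this is positive, so the separatrix stays under the curve and $v(2\pi;a)=0$.

Let $a^*\in(0,\sqrt2\,]$ be the infimum of the $a$ with $v(2\pi;a)=0$. Passing above the saddle-node is an open condition on $a$, and so is entering the interior of its nodal sector. At $a^*$ the orbit is therefore the strong stable separatrix. (Numerically $a^*\approx1.19$ [20].)

Apply Theorem 4.1 with $b=a$ and $b^*=a^*$. Let $g(\varepsilon,a)$ be the value at $x_0$ of the stable separatrix of $\delta_u+2\pi$, followed backward. In the chart of Proposition 2.1 translated by $2\pi$, that separatrix is the line $x=\varepsilon$. So $g$ is holomorphic at $(0,a^*)$. The zero is simple by the first part of the proof, and Assumption 2.1 holds by Proposition 2.2.

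By uniqueness, the root $B$ describes Tricomi's curve near $p=1$. Theorem 4.1 and Remark 4.1 exclude a differential equation there. Analyticity excludes one on every other subinterval. □

## 6 Final comments

For the damping values in Theorem 5.1, no finite combination of differentially algebraic functions extends the equal-area formula (1.3). No such combination gives Tricomi's curve either. The obstruction is local: it comes from the divergence of the center manifold at the steady-state limit, even when the machine operates far from that limit. Theorem 4.1 uses nothing else about the swing equation, so it also applies to other analytic planar families that can be put in the form (2.2).

The results do not restrict approximate formulas. They also do not exclude expressions that are themselves differentially transcendental, such as those involving the Gamma function or special functions with a varying index. We have not decided whether the exceptional set $\mathcal E$ is empty, and we have not treated faults that leave some power transfer in place.
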